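# A Simple Proof of Lara's Frank-Wolfe Theorem for Quadratic Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the minimization of a quadratic function divided by an affine function $g$ on the set $\{g\ge\gamma\}$, where $\gamma>0$. Lara extended the Frank-Wolfe theorem to this problem by asymptotic analysis. We prove his theorem, with the same hypotheses and conclusions, using only linear algebra and the Weierstrass theorem. The proof also identifies all data that satisfy his sufficient condition. For the version on asymptotically linear sets on which $g$ is positive, we give a separate short proof by the method of Bertsekas and Tseng. We also reprove Lara's characterization of the proper, lower semicontinuous, quasiconvex functions on $\mathbb{R}^n$ whose set of minimizers is nonempty and compact.

**Keywords:** Frank-Wolfe theorem, quadratic fractional programming, asymptotic cones, asymptotically linear sets, quasiconvexity.

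**2020 Mathematics Subject Classification:** 90C20, 90C26, 90C32.

## 1. Introduction

Let $A\in\mathbb{R}^{n\times n}$ be symmetric, let $a,b\in\mathbb{R}^n$ and $\alpha,\beta\in\mathbb{R}$, and put

$$h(x):=\tfrac12x^\top Ax+a^\top x+\alpha,\qquad g(x):=b^\top x+\beta .$$

Fix $\gamma>0$ such that $K:=\{x\in\mathbb{R}^n: g(x)\ge\gamma\}$ is nonempty. The quadratic fractional problem studied by Lara [10, Section 4] is

$$\min_{x\in K} f(x),\qquad f(x):=\frac{h(x)}{g(x)}. \tag{1}$$

The objective is linear fractional when $A=0$, and quadratic when $b=0$.

Frank and Wolfe [8] proved that a quadratic function which is bounded below on a nonempty polyhedron attains its infimum there. Eaves [5] expressed attainment by conditions on recession directions, and Flores-Bazán and Cárcamo [6] carried both results over to convex asymptotically linear sets. Lara [10, Theorem 4.1] obtained the fractional counterpart, which consists of a necessary condition for $f$ to be bounded below and a sufficient condition for (1) to have a solution. Nghi [11] later gave existence conditions on a class of convex sets larger than the asymptotically linear one. That extension is not treated here, and we make no comparison with its proofs.

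The proof in [10] follows a scheme going back to Blum and Oettli [4]. One minimizes over a sequence of growing balls and selects minimizers of least norm. If these are unbounded, one extracts a limit direction and moves backwards along it to reach a contradiction. The simplest form of this scheme known to us is that of Bertsekas and Tseng [3]. It dispenses with the balls, but keeps the least-norm points, the limit direction and the backward step.

Our main point is that Lara's theorem needs none of these steps. The asymptotic cone of $K$ contains $u$ or $-u$ for every $u$, so the hypotheses force $A$ to be positive semidefinite. If $A\neq0$, then $f$ is coercive across $\ker A$, and hence unbounded above. The remaining hypothesis then forces $f$ to be constant along $\ker A$, and existence follows. If $A=0$, a minimizer can be read off. The ingredients are standard, but we have not seen the theorem proved in this way.

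For completeness, we also prove two related statements by known methods. The first is the theorem on asymptotically linear sets, announced in the introduction of [10] and implicit in its proof. The second is the other main result of that paper, on quasiconvex minimization [10, Theorem 3.5]. No result of [10] is used.

Section 2 collects the notation and a few elementary facts. Section 3 treats quasiconvex functions. Section 4, which does not depend on Section 3, contains the proof of the Frank-Wolfe theorem for (1) and its version for asymptotically linear sets.

## 2. Preliminaries and basic definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The level sets of $\varphi\colon\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ are $S_\lambda(\varphi):=\{x:\varphi(x)\le\lambda\}$, for $\lambda\in\mathbb{R}$. The function is *proper* if it is finite somewhere, *lower semicontinuous* (lsc) if its level sets are closed, and *quasiconvex* if they are convex.

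By the Weierstrass theorem, an lsc function with a nonempty bounded level set has a nonempty compact set of minimizers. In particular, a continuous function on a nonempty closed set attains its minimum if it is *coercive* there, that is, if it tends to $+\infty$ as $\|x\|\to+\infty$ within the set.

The *asymptotic cone* $C^\infty$ of a nonempty set $C\subseteq\mathbb{R}^n$ consists of all limits of sequences $x_k/t_k$ with $x_k\in C$ and $t_k\to+\infty$ (see [2, 12]). It increases with $C$. It equals $\{0\}$ if $C$ is bounded, and it contains a unit vector otherwise (take $t_k=\|x_k\|$). If $C$ is closed and convex, then for every $x\in C$,

$$C^\infty=\{u\in\mathbb{R}^n:\ x+tu\in C,\ \forall\, t>0\}. \tag{2}$$

Indeed, if $x_k/t_k\to u$, then $(1-t/t_k)x+(t/t_k)x_k\to x+tu$. For the reverse inclusion, take $x_k=x+ku$ and $t_k=k$. Formula (2) shows that this cone is closed, and that

$$K^\infty=\{u\in\mathbb{R}^n:\ \langle b,u\rangle\ge0\}. \tag{3}$$

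A nonempty closed set $C$ is *asymptotically linear* [2, Definition 2.3.1] if, whenever $\rho>0$, $x_k\in C$, $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u$, one has $x_k-\rho u\in C$ for all large $k$. This notion is needed only in Subsection 4.2.

Finally, for $\lambda\in\mathbb{R}$ put $q_\lambda:=h-\lambda g$. Where $g>0$, the function $q_\lambda$ has the sign of $f-\lambda$. Since $\nabla h(x)=Ax+a$, expanding gives

$$q_\lambda(x+tu)=q_\lambda(x)+t\langle\nabla h(x)-\lambda b,u\rangle+\tfrac12t^2u^\top Au. \tag{4}$$

## 3. Quasiconvex minimization problems

For a proper function $\varphi$ and $\lambda\in\mathbb{R}$ with $S_\lambda(\varphi)\ne\emptyset$, Lara defines

$$\varphi^\infty_\lambda(u):=\sup_{x\in S_\lambda(\varphi)}\ \sup_{t>0}\frac{\varphi(x+tu)-\varphi(x)}{t}.$$

This is a variant of the $q$-asymptotic function of [7], in which $x$ ranges over the whole domain.

**Theorem 3.1** ([10, Theorem 3.5]). *Let $\varphi$ be proper, lsc and quasiconvex, and let $S_\lambda(\varphi)\neq\emptyset$. Then $\operatorname{argmin}_{\mathbb{R}^n}\varphi$ is nonempty and compact if and only if $\varphi^\infty_\lambda(u)>0$ for all $u\ne0$.*

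**Proof.** For $x\in S_\lambda(\varphi)$, the set $T_x:=S_{\varphi(x)}(\varphi)$ is closed and convex, and it contains $x$. By (2),

$$\{u:\ \varphi^\infty_\lambda(u)\le0\}=\bigcap_{x\in S_\lambda(\varphi)}T_x^\infty .$$

The cones $T_x^\infty$ meet the unit sphere in compact sets that are totally ordered by inclusion. Such sets have empty intersection exactly when one of them is empty. Hence $\varphi^\infty_\lambda(u)>0$ for all $u\neq 0$ if and only if some $T_x$ is bounded.

If some $T_x$ is bounded, the Weierstrass theorem applies. Conversely, a nonempty compact set of minimizers equals $T_x$ for any minimizer $x$, and such an $x$ lies in $S_\lambda(\varphi)$. $\square$

**Remark 3.2.** Intersecting nested recession cones is a classical device (see [12]), and asymptotic cones of level sets also underlie the work of Hadjisavvas, Lara and Martínez-Legaz [9]. Here the device replaces the two sequential arguments of [10], one for existence and one for boundedness. Those arguments are adapted to a wider class of functions in [1, Theorem 12].

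## 4. Quadratic fractional programming

### 4.1. The Frank-Wolfe theorem

We now prove the main result. No convexity of $h$ is assumed, and $b=0$ is allowed.

**Theorem 4.1** ([10, Theorem 4.1]). *Let $f$ and $K=\{g\ge\gamma\}\neq\emptyset$ be as in (1).*

(a) *If $\nu:=\inf_Kf>-\infty$, then $u^\top Au\ge0$ for all $u\in K^\infty$, and*

$$u\in K^\infty,\ u^\top Au=0\ \Longrightarrow\ \langle\nabla h(x)-\nu b,u\rangle\ge0,\quad\forall\,x\in K. \tag{5}$$

(b) *If $u^\top Au\ge0$ for all $u\in K^\infty$, and*

$$u\in K^\infty,\ u^\top Au=0\ \Longrightarrow\ \langle\nabla h(x)-f(x)b,u\rangle\ge0,\quad\forall\,x\in K, \tag{6}$$

*then $\operatorname{argmin}_Kf\ne\emptyset$.*

**Proof.** (a): Let $x\in K$ and $u\in K^\infty$. By (2), the polynomial (4) with $\lambda=\nu$ is nonnegative for $t\ge0$. Its leading coefficient therefore cannot be negative, which gives both assertions.

(b): By (3), $K^\infty$ contains $u$ or $-u$ for each $u\in\mathbb{R}^n$. Thus $A$ is positive semidefinite. For $u\in\ker A$ we have $\langle\nabla h(x),u\rangle=\langle a,u\rangle$, so (6) gives

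$$u\in\ker A,\ \langle b,u\rangle\ge0\ \Longrightarrow\ f(x)\langle b,u\rangle\le\langle a,u\rangle,\quad\forall\,x\in K. \tag{7}$$

Applying this to $u$ and $-u$, we obtain

$$u\in\ker A,\ \langle b,u\rangle=0\ \Longrightarrow\ \langle a,u\rangle=0. \tag{8}$$

(i) Suppose $A\ne0$. Fix $x_0\in K$, and put $L:=(\ker A)^\perp$ and $K_0:=K\cap(x_0+L)$. The set $K_0$ is closed, and it contains a half-line because $L\neq\{0\}$. As $A$ is positive definite on $L$, the numerator $h$ grows quadratically on $K_0$, while the positive denominator $g$ grows at most linearly. So $f$ is coercive on $K_0$. It therefore attains its minimum on $K_0$, and it is unbounded above.

Since $f$ is unbounded above, (7) forces $b\perp\ker A$, and then (8) gives $a\perp\ker A$. Thus $h$ and $g$ are unchanged by translations along $\ker A$. Every point of $K$ has such a translate in $x_0+L$, so $f(K)=f(K_0)$. The minimum on $K_0$ is therefore the minimum on $K$.

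(ii) Suppose $A=0$. By (8), $a=cb$ for some $c\in\mathbb{R}$, so $f=c+d/g$ with $d:=\alpha-c\beta$. If $b=0$, then $f$ is constant. Otherwise (7) with $u=b$ gives $f\le c$ on $K$. Then $d\le0$, and every point with $g(x)=\gamma$ is a minimizer. $\square$

The argument for (a) is essentially that of [10]; the simplification lies in (b). The proof of (b) also shows which problems the sufficient condition covers.

**Corollary 4.2.** *For problem (1), the hypotheses of Theorem 4.1(b) hold if and only if one of the following is true:*

(a) *$A$ is positive semidefinite, and $a$ and $b$ belong to the range of $A$;*

(b) *$A=0$, $b\neq0$, and there is $c\in\mathbb{R}$ with $a=cb$ and $\alpha\le c\beta$.*

**Proof.** Necessity was shown above, since the range of $A$ is $(\ker A)^\perp$. Conversely, $A$ is positive semidefinite in both cases. In case (a), $u^\top Au=0$ implies $Au=0$, so the inner product in (6) vanishes. In case (b), it equals $(c\beta-\alpha)\langle b,u\rangle/g(x)\ge0$. $\square$

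**Example 4.3.** Take $n=1$, $h(x)=1$, $g(x)=x$ and $\gamma=1$. Then $\nu=0$ and (5) holds, but $f(x)=1/x$ has no minimizer on $[1,+\infty[$. Hence (6) cannot be replaced by (5) in Theorem 4.1(b).

### 4.2. Asymptotically linear sets

On a general feasible set, the hypotheses need not make $A$ positive semidefinite. An example is $h(x)=x_1x_2$ and $g=1$ on $\mathbb{R}^2_+$. For such sets we use least-norm points of level sets, following Bertsekas and Tseng [3]. The final backward step is the one in [10], but no auxiliary problems on balls are needed.

**Theorem 4.4.** *Let $C\subseteq\mathbb{R}^n$ be nonempty and closed, with $g>0$ on $C$.*

(a) *If $C$ is convex, then Theorem 4.1(a) holds with $C$ in place of $K$.*

(b) *If $C$ is asymptotically linear, then Theorem 4.1(b) holds with $C$ in place of $K$.*

**Proof.** (a): The proof of Theorem 4.1(a) used only (2), (4) and the positivity of $g$.

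(b): Suppose that $f$ has no minimizer on $C$. Take real numbers $\lambda_k$ decreasing strictly to $\inf_Cf$, which may be $-\infty$. Let $x_k$ be a point of least norm in the nonempty closed set $C_k:=\{x\in C:f(x)\le\lambda_k\}$. A cluster point of $(x_k)$ would be a minimizer, so $\|x_k\|\to+\infty$. Passing to a subsequence, we may assume that $x_k/\|x_k\|\to u\in C^\infty$, with $\|u\|=1$.

Dividing $h(x_k)\le\lambda_1g(x_k)$ by $\|x_k\|^2$ and letting $k\to\infty$ gives $u^\top Au\le0$. By hypothesis, $u^\top Au=0$. Hence (4) and (6) yield

$$q_{f(x_k)}(x_k-u)=-\langle\nabla h(x_k)-f(x_k)b,u\rangle\le0 .$$

For large $k$ we have $x_k-u\in C$, so $f(x_k-u)\le f(x_k)$ and $x_k-u\in C_k$. But $\langle x_k,u\rangle\to+\infty$, so eventually

$$\|x_k-u\|^2=\|x_k\|^2-2\langle x_k,u\rangle+1<\|x_k\|^2 .$$

This contradicts the choice of $x_k$. $\square$

When $b=0$ and $\beta=1$, conditions (5) and (6) coincide. Theorem 4.4 then shows that a quadratic function bounded below on a convex asymptotically linear set attains its infimum, which recovers the attainment result of [6] recorded in [10, Corollary 4.2].
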